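\documentclass[10pt,a4paper,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\scn}[2]{\mathcal{E}_{#1}(#2)}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\WS}{\mathsf{W}^{\mathsf{S}*}}
\newcommand{\Loss}{\mathsf{L}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rset}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{\bf Welfare Maximizing Equilibria of Public Goods Games over Random Networks:
Specialization Thresholds and Quantized Effort}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

In the model of local public goods due to Bramoull\'e and Kranton, an equilibrium is specialized if each agent either exerts full effort or free rides. Pandit and Kulkarni showed that specialized equilibria approach the maximum equilibrium welfare as the benefit function becomes linear, and on forests also as it becomes flat. We keep the benefit function fixed and assume that marginal benefit decays at a finite exponential rate, possibly zero. We study the best equilibrium over an Erd\H{o}s--R\'enyi network whose average degree diverges and whose link probability has a limit below one. With high probability there are three phases, separated by explicit thresholds. In the first, almost all contributors are specialists and they form an asymptotically maximum independent set. In the second, almost all are still specialists, but there are fewer of them. In the third, no specialized equilibrium is optimal. We show that optimal effort is then quantized: almost every contributor exerts asymptotically $1/r$ of full effort, where the integer $r$ is obtained by rounding the solution $\rho^*$ of a one-variable program up or down. This is proved when $\rho^*$ is unique and either $\rho^*\le2$ or the average degree is at least $\sqrt n\ln^2n$. Finally, suppose the link probability is fixed and absolute risk aversion has a limit below the first threshold, as it does for logarithmic and power benefits. Then, along a set of population sizes of density one, every best equilibrium is exactly specialized with high probability.

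\section{Introduction}

Bramoull\'e and Kranton \cite{BK} proposed a game in which agents on a network exert costly effort and enjoy a concave benefit from the total effort in their neighbourhood. The game usually has many equilibria. Each maximal independent set gives a \textit{specialized} equilibrium, in which the members of the set exert full effort and everyone else free rides. There may also be equilibria in which neighbours divide the work. Specialization lets a free rider collect the output of several specialists, while division of the work can save cost. It is therefore natural to ask which equilibrium has the highest welfare, and in particular whether it is specialized.

The known answers concern extreme benefit functions. When benefits are nearly linear, equilibria are ranked by their degree-weighted effort \cite{BK}. Pandit and Kulkarni \cite{PK}, building on \cite{PKlcp}, proved that weighted effort is always maximized at a specialized equilibrium. They deduced that specialized equilibria are optimal in the linear limit, and showed that on forests they are also optimal in the limit of flat benefits. On this basis they proposed specialization as a refinement of the Nash equilibrium. Chadha and Kulkarni \cite{CK} gave bounds on the maximum effort and welfare when efforts are imperfect substitutes, using equilibria supported on disjoint cliques. Dall'Asta, Pin and Ramezanpour \cite{DPR} studied optimal equilibria in the binary version of the game, where all equilibria are specialized. None of these results identifies the best equilibrium of a large network for a given benefit function, such as the logarithm.

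The present paper addresses this question for random networks, both sparse and dense. We find that specialization needs much less than near-linearity. In a sparse random network it suffices that, in the limit, each additional specialist neighbour reduces an agent's marginal benefit by at most one half. The best equilibrium then has essentially as many specialists as the network can hold. If benefits saturate faster, it first uses fewer specialists. Past a second threshold it abandons specialization, and its efforts cluster at the values $\frac12,\frac13,\frac14,\ldots$ of full effort, in the range of parameters specified in Theorem~\ref{thm:quant}. In all these statements the comparison is with every Nash equilibrium of the game.

\subsection{Model, terminology and main results}

Let $G$ be a network on $V=\{1,\ldots,n\}$. We write $N_i$ for the set of neighbours of agent $i$, $N[i]=N_i\cup\{i\}$, and $\alpha(G)$ for the independence number. For a profile of efforts $x\ge0$, let $x(S)=\sum_{i\in S}x_i$, $|x|=x(V)$ and $\scn{i}{x}=x(N[i])$. Agent $i$ has utility $b(\scn{i}{x})-cx_i$, where $b'>0$, $b''<0$ and $b'(e^*)=c$ for some $e^*>0$. We choose units of effort and utility so that $c=e^*=1$. By \cite{BK}, $x$ is a Nash equilibrium if and only if
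\begin{equation}\label{eq:EE}
\scn{i}{x}\ge1\ \text{ for all } i,\qquad \scn{i}{x}=1\ \text{ whenever } x_i>0 .
\end{equation}
The agents in $\supp(x)=\{i: x_i>0\}$ are the \textit{supporting agents}. An agent with effort $1$ is a \textit{specialist}, and two adjacent supporting agents whose efforts sum to $1$ are \textit{co-specialists}. The welfare of $x$ is
\[
\W(x)=\sum_{i\in V}b(\scn{i}{x})-|x| .
\]
Its maximum over all equilibria is $\W^*$, and its maximum over specialized equilibria is $\WS$.

The function $b$ is fixed throughout. It enters our results through two numbers,
\[
\lambda:=\lim_{t\to\infty}\frac{-\ln b'(t)}{t}\qquad\text{and}\qquad \kappa:=b(\infty)-b(1).
\]
\textit{We assume that the limit $\lambda$ exists and is finite.} Logarithmic and power benefits have $\lambda=0$. If $\lambda>0$ then $\kappa$ is finite, and it is the benefit that a supporting agent forgoes relative to a satiated free rider.

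The network is $G=G(n,p)$, in which links are present independently with probability $p=p(n)$. \textit{We assume that $d:=np\to\infty$ and $p\to p_0\in[0,1)$.} Put $q=1-p$, $q_0=1-p_0$ and
\[
k:=\frac{2\ln d}{\ln(1/q)} .
\]
An event holds \textit{with high probability} (whp) if its probability tends to one as $n\to\infty$. It is classical that $\alpha(G)=(1+o(1))k$ whp \cite{BE,Matula,Frieze}. For $z\ge0$ define
\[
\varphi(z):=\frac{2\ln(q_0+p_0e^{-z})}{\ln q_0}\quad\text{if } p_0>0,\qquad \varphi(z):=2(1-e^{-z})\quad\text{if } p_0=0 .
\]
This function is strictly concave and increases from $0$ to $2$. The two thresholds are
\[
\lambda_c:=\ln\big(1+q_0^{-1/2}\big)\qquad\text{and}\qquad
\kappa_c(\lambda):=\frac{2\varphi(\lambda/2)-\varphi(\lambda)}{2\varphi(\lambda)-2\varphi(\lambda/2)} .
\]
The first is the solution of $\varphi(\lambda_c)=1$. When $p_0=0$ they are $\lambda_c=\ln2$ and $\kappa_c(\lambda)=\frac12(e^{\lambda/2}-1)$.

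\begin{theorem}\label{thm:phase}{\bf (Phase diagram of specialization)}\\
Whp, every welfare maximizing equilibrium $x$ of $G(n,p)$ has the following form.
\begin{enumerate}[label=(\alph*)]
\item If $\lambda\le\lambda_c$, then $x$ has $(1+o(1))k$ specialists and $o(k)$ other supporting agents.
\item If $\lambda>\lambda_c$ and $\kappa>\kappa_c(\lambda)$, then $x$ has $(1+o(1))k/\varphi(\lambda)$ specialists and $o(k)$ other supporting agents.
\item If $\lambda>\lambda_c$ and $\kappa<\kappa_c(\lambda)$, then at least $\gamma k$ supporting agents of $x$ are not specialists, and $\W^*-\WS\ge\gamma k$. Here $\gamma>0$ depends only on $\lambda$, $\kappa$ and $p_0$.
\end{enumerate}
\end{theorem}

The loss from specialization in part (c) is of the same order as the entire cost of providing the good. To describe what replaces specialization, let $\lambda>0$ and set $g(0)=0$ and $g(r)=r\varphi(\lambda/r)$ for $r=1,2,\ldots$. Extend $g$ to $[0,\infty)$ by \textit{linear interpolation}. For $\lambda>\lambda_c$, consider the program
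\begin{equation}\label{eq:program}
\text{minimize}\quad f(\rho):=\frac{1+\kappa\rho}{g(\rho)}\quad\text{over}\quad \Rset:=\{\rho\ge1:\ \rho\le g(\rho)\}.
\end{equation}
The variable $\rho$ is the number of supporting agents per unit of effort. For integers $r$ let $w_r(\rho)=\max\{0,1-|\rho-r|\}$. These are the weights that express $\rho$ as an average of $\lfloor\rho\rfloor$ and $\lceil\rho\rceil$.

\begin{theorem}\label{thm:quant}{\bf (Maximum welfare and quantization of effort)}\\
Let $\lambda>\lambda_c$ and let $\rho^*$ solve \eqref{eq:program}. The following hold whp.
\begin{enumerate}[label=(\alph*)]
\item $\W^*\le nb(\infty)-(f(\rho^*)-o(1))k$.
\item If $\rho^*\le2$ or $d\ge\sqrt n\ln^2n$, then $\W^*=nb(\infty)-(f(\rho^*)+o(1))k$.
\item Suppose that the condition in (b) holds and that $\rho^*$ is the only solution. Then every welfare maximizing equilibrium has total effort $(1+o(1))k/g(\rho^*)$. For each $r\in\{\lfloor\rho^*\rfloor,\lceil\rho^*\rceil\}$ it has
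\[
(1+o(1))\,\frac{r\,w_r(\rho^*)}{g(\rho^*)}\,k
\]
agents who exert effort $\frac1r+o(1)$ and have exactly $r-1$ supporting neighbours. It has only $o(k)$ other supporting agents.
\end{enumerate}
\end{theorem}

For given $\lambda$ and $p_0$, the solution $\rho^*$ is unique for all but finitely many $\kappa$ (see Section~\ref{sec:conv}). As an example, take $b'(t)=e^{-\lambda(t-1)}$, so that $\kappa=1/\lambda$, and let $p_0=0$. The first phase ends at $\lambda=\ln2\approx0.69$. The solution $\rho^*$ jumps from $1$ to $2$ at $\lambda\approx1.61$, where the specialists are abruptly replaced by co-specialist pairs. It jumps from $2$ to $3$ at $\lambda\approx2.80$.

Theorem~\ref{thm:phase} leaves room for a few exceptional agents, whereas the refinement proposed in \cite{PK} asks for the exact equality $\W^*=\WS$. Our last result provides it.

\begin{theorem}\label{thm:exact}{\bf (Exact optimality of specialized equilibria)}\\
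Fix $p\in(0,1)$ and suppose that $-b''(t)/b'(t)\to\lambda<\lambda_c$ as $t\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item Whp, the supporting agents of every welfare maximizing equilibrium are either $\alpha(G)$ specialists, or $\alpha(G)-1$ specialists and one pair of co-specialists.
\item There is a set $\mathcal N$ of integers of natural density one, depending only on $p$, such that as $n\to\infty$ in $\mathcal N$, whp only the first alternative occurs. In particular $\W^*=\WS$.
\end{enumerate}
\end{theorem}

The case $p=\frac12$ is the uniform distribution on networks. Thus, for logarithmic or power benefits and for $n\in\mathcal N$, the best equilibrium of almost every network is a maximum independent set of specialists. For comparison, the results of \cite{BK,PK} for general networks require the concavity $\sigma_b=(b(n)-b(1))/(n-1)$ to approach one. For these benefit functions it approaches zero.

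Table~\ref{tab:summary} collects the results. We make no claim about the structure of the optimum on the boundary $\kappa=\kappa_c(\lambda)$, $\lambda>\lambda_c$. When $\rho^*>2$ and $d<\sqrt n\ln^2n$, Theorem~\ref{thm:phase}(c) applies, but we do not show that the bound in Theorem~\ref{thm:quant}(a) is attained.

\begin{table}[ht]
\centering
\begin{tabular}{|p{.19\textwidth}|p{.21\textwidth}|p{.21\textwidth}|p{.26\textwidth}|}
\hline
 & \multicolumn{3}{c|}{\textit{If the benefit function has \ldots}}\\ \cline{2-4}
\textit{Then \ldots} & $\lambda\le\lambda_c$ & $\lambda>\lambda_c,\ \kappa>\kappa_c$ & $\lambda>\lambda_c,\ \kappa<\kappa_c$\\ \hline
supporting agents are & almost all specialists & almost all specialists & non-specialists in positive proportion\\ \hline
total effort is about & $k$ & $k/\varphi(\lambda)$ & $k/g(\rho^*)$ $^\dagger$\\ \hline
typical efforts are & $1$ & $1$ & $1/\lfloor\rho^*\rfloor$ and $1/\lceil\rho^*\rceil$ $^\dagger$\\ \hline
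\end{tabular}
\caption{\label{tab:summary}Welfare maximizing equilibria of $G(n,p)$. $^\dagger$Under the hypotheses of Theorem~\ref{thm:quant}(c).}
\end{table}

\subsection{Organization of the paper}

Section~\ref{sec:back} fixes conventions and recalls the probabilistic tools. Section~\ref{sec:structure} derives constraints that all equilibria obey. Only about $k$ agents can exert appreciable effort, the benefit of the free riders is governed by a single concave functional of the efforts, and this functional is largest when neighbours share effort equally. Section~\ref{sec:construct} constructs equilibria that meet these constraints. Theorems~\ref{thm:phase} and~\ref{thm:quant} are proved in Section~\ref{sec:welfare}, and Theorem~\ref{thm:exact} in Section~\ref{sec:exact}. Section~\ref{sec:conclusion} concludes, and a second moment calculation is given in the Appendix.

\section{Background}\label{sec:back}

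\subsection{Conventions and elementary estimates}\label{sec:conv}

Terms written $o(\cdot)$ are bounded by deterministic sequences, uniformly over the equilibria or sets in question. If a statement holds whp for each fixed $\eps>0$, then it holds whp when $\eps\to0$ slowly enough, and we use this without comment. The letters $c_0$ and $C$ denote positive constants that may change from line to line. Our assumptions give
\[
k\to\infty,\qquad q^{-k/2}=d,\qquad n=kd^{1+o(1)},\qquad pk=(\varphi'(0)+o(1))\ln d,\qquad pk\le 2\ln d,
\]
and $\varphi(z)\le2z$. For $\mu>0$ and a profile $y$, define
\[
\Phi_\mu(y):=\frac1k\sum_{i}\varphi(\mu y_i).
\]
By concavity, $\Phi_\mu(y)/\mu$ is nonincreasing in $\mu$. The function $2\ln(q+pe^{-z})/\ln q$ converges to $\varphi(z)$ uniformly in $z\ge0$. Hence, for a deterministic profile $y$ with $|\supp(y)|\le2k$ and an agent $u\notin\supp(y)$,
\begin{equation}\label{eq:laplace}
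\Ex\, e^{-\mu\scn{u}{y}}=\prod_i(q+pe^{-\mu y_i})=d^{-\Phi_\mu(y)+o(1)} .
\end{equation}
The variables $\scn{u}{y}$, $u\notin\supp(y)$, are independent.

When $\lambda>0$, put $h(t)=b(\infty)-b(t)$. Maximizing welfare is then the same as minimizing the \textit{loss}
\[
\Loss(x):=nb(\infty)-\W(x)=|x|+\sum_{u}h(\scn{u}{x}).
\]
We have $h(1)=\kappa$ and, for $t\ge1$ and with constants depending on $\mu$,
\begin{equation}\label{eq:h}
h(t)\le Ce^{-\mu t}\ \text{ if } 0<\mu<\lambda,\qquad h(t)\ge c_0e^{-\mu t}\ \text{ if }\mu>\lambda .
\end{equation}

The function $r\mapsto r\varphi(\lambda/r)$ is increasing and strictly concave on $(0,\infty)$, and tends to $0$ as $r\to0$. So $g$ is increasing and concave, $g\le2\lambda$, and the slope of $g$ drops strictly at every positive integer. If $\lambda>\lambda_c$ then $g(1)>1$. Thus $\Rset=[1,\bar\rho]$ for some $\bar\rho>1$, and $\rho<g(\rho)$ on $[1,\bar\rho)$. The sublevel sets of $f$ are intervals, because $g$ is concave. On each $[r,r+1]$ the function $f$ is a ratio of affine functions, so it is strictly monotone there except for at most one value of $\kappa$. This justifies the remark on uniqueness after Theorem~\ref{thm:quant}. Finally, direct calculation shows that
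\begin{equation}\label{eq:kappa}
f(2)-f(1)\ \text{ has the sign of }\ \kappa-\kappa_c(\lambda).
\end{equation}

\subsection{Concentration inequalities}

Let $Z$ be a sum of independent $[0,1]$-valued random variables, with mean $m$. We use the Chernoff--Bernstein bounds (see \cite{JLR}): for $t>0$,
\begin{equation}\label{eq:chernoff}
\Prob(Z\ge t)\le\Big(\frac{em}{t}\Big)^t,\qquad
\Prob\Big(Z\le \frac m2\Big)\le e^{-m/8},\qquad
\Prob(|Z-m|\ge t)\le2e^{-t^2/(2m+t)} .
\end{equation}
We also use Talagrand's inequality \cite[Section 7.7]{AS}. Let $Y$ be a function of independent coordinates that changes by at most one when one coordinate changes. Suppose that whenever $Y\ge m$, there are $m$ coordinates whose values force $Y\ge m$. Then
\begin{equation}\label{eq:talagrand}
\Prob(Y<m-t\sqrt m)\,\Prob(Y\ge m)\le e^{-t^2/4}\qquad(t>0).
\end{equation}

\subsection{Independent and sparse sets}

Let $M_\ell=\binom n\ell q^{\binom\ell2}$ be the expected number of independent sets of size $\ell$. For fixed $p$, the second moment theorem of \cite{BE,Matula} states that
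\begin{equation}\label{eq:BE}
\text{if } \ell=(1+o(1))k \text{ and } M_\ell\to\infty,\ \text{ then whp } \alpha(G)\ge\ell .
\end{equation}

Call a set of agents \textit{$\Delta$-sparse} if it induces a graph of maximum degree at most $\Delta$. For $a\in(0,1]$, let $V_a$ consist of the first $\lceil nd^{a-1}\rceil$ agents. Thus $V_1=V$ and $|V_a|=kd^{a+o(1)}$.

\begin{lemma}\label{lem:sparse}
Fix $\Delta$ and $a$. Uniformly for $s$ between two fixed positive multiples of $k$, the expected number of $\Delta$-sparse subsets of $V_a$ of size $s$ is at most $d^{\,s(a-s/k+o(1))}$.
\end{lemma}

\begin{proof}
There are at most $(e|V_a|/s)^s=d^{s(a+o(1))}$ subsets of size $s$. Let $z=1/\ln d$. By Markov's inequality, a given subset spans at most $\Delta s$ links with probability at most $z^{-\Delta s}(q+pz)^{\binom s2}$. Since $q+pz=q^{1-o(1)}$, this is $d^{s(-s/k+o(1))}$.
\end{proof}

\section{Structure of equilibria}\label{sec:structure}

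\subsection{Sharing of effort in any network}

The first lemma is deterministic, and it is the source of the reciprocals of integers in Theorem~\ref{thm:quant}. It starts by summing the equilibrium equations with weights, as is done for linear objectives in \cite{PKlcp,PK}.

\begin{lemma}\label{lem:share}{\bf (Equal shares are extremal)}\\
Let $x$ be an equilibrium of any network, let $S\subseteq\supp(x)$, and put $r_j=|N[j]\cap S|$. Then $\sum_jx_jr_j=|S|$ and, for $\lambda>0$,
\[
\sum_{i\in S}\varphi(\lambda x_i)=\sum_jx_j\sum_{i\in N[j]\cap S}\varphi(\lambda x_i)\ \le\ \sum_jx_j\,g(r_j)\ \le\ |x|\,g\!\left(\frac{|S|}{|x|}\right).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:EE}, any numbers $(v_i)_{i\in S}$ satisfy
\[
\sum_{i\in S}v_i=\sum_{i\in S}v_i\,\scn{i}{x}=\sum_jx_j\sum_{i\in N[j]\cap S}v_i .
\]
The choices $v_i=1$ and $v_i=\varphi(\lambda x_i)$ give the two identities. If $x_j>0$, the $r_j$ efforts in $N[j]\cap S$ sum to at most one. As $\varphi$ is increasing and concave, this gives the first inequality. The second is Jensen's inequality for $g$, with weights $x_j/|x|$.
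\end{proof}

\subsection{Supporting agents in a random network}

An equilibrium could have a very large support. We show that nevertheless nearly all of its effort comes from at most about $k$ agents.

\begin{lemma}\label{lem:heavy}{\bf (Effort is concentrated)}\\
There is a sequence $\eps_n\to0$ with $\eps_n\ge1/d$ such that whp, for every equilibrium $x$, the set $H=H(x):=\{i:x_i\ge\eps_n\}$ satisfies
\[
|H|\le(1+\eps_n)k\qquad\text{and}\qquad x(V\setminus H)\le4\eps_nk .
\]
\end{lemma}

\begin{proof}
For fixed $\eps>0$, Lemma~\ref{lem:sparse} with $a=1$ and $s=\lceil(1+\eps)k\rceil$ shows that whp no $(2/\eps)$-sparse set has more than $(1+\eps)k$ elements. The same therefore holds for $\eps=\eps_n\to0$ slowly enough. By \eqref{eq:EE} the set $H$ is $(1/\eps)$-sparse, which gives the first bound.

Now fix $G$ and $x$, and select each $i\notin H$ independently with probability $x_i/\eps$. Given that $i$ is selected, the expected number of its selected neighbours is at most $1/\eps$, by \eqref{eq:EE}. So with probability at least $\frac12$ it has at most $2/\eps$ of them. The selected agents with this property form a $(2/\eps)$-sparse set of expected size at least $x(V\setminus H)/(2\eps)$. This quantity is therefore at most $2k$.
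\end{proof}

In particular, whp every equilibrium satisfies
\begin{equation}\label{eq:light}
|x|=x(H)+o(k)\qquad\text{and}\qquad k\Phi_\lambda(x)=\sum_{i\in H}\varphi(\lambda x_i)+o(k).
\end{equation}

\subsection{Free riders in a random network}

Equation \eqref{eq:laplace} suggests that the free riders contribute about $kd^{1-\Phi_\lambda(x)}$ to the loss. An equilibrium depends on the network, however, so \eqref{eq:laplace} cannot be applied to it directly. The next two lemmas give the required uniform bounds.

\begin{lemma}\label{lem:lower}{\bf (Small loss requires large $\Phi_\lambda$)}\\
Let $\lambda>0$ and fix $\theta\in(0,1]$. Whp, every equilibrium with $\Loss(x)\le kd^{1-\theta+o(1)}$ has $\Phi_\lambda(x)\ge\theta-o(1)$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,\theta/3)$. Choose $\mu>\lambda$ with $\frac\mu\lambda(\theta-3\eta)\le\theta-2\eta$, and put $\delta=\eta/\mu$. We first record two properties that $G$ has whp.

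(i) Consider profiles $y\in[0,1]^V$ whose entries are multiples of $\eps_n$, with $|\supp(y)|\le2k$ and $\Phi_\mu(y)\le\theta-2\eta$. There are at most $d^{O(k)}$ of them. By \eqref{eq:laplace}, the sum $Z(y)=\sum_{u\notin\supp(y)}e^{-\mu\scn{u}{y}}$ has mean at least $kd^{1-\theta+2\eta-o(1)}$, which is much larger than $k\ln d$. By \eqref{eq:chernoff} and a union bound, whp $Z(y)\ge kd^{1-\theta+2\eta-o(1)}$ for all such $y$.

(ii) Consider sets $J,T\subseteq V$ with $|J|=\lceil6\eps_nk\rceil$ and $|T|=\lceil k\rceil$. There are at most $d^{O(k)}$ such pairs. The number of links with one end in $J$ and the other in $T$ has mean at most $p|J||T|=o(k\ln d)$. By \eqref{eq:chernoff}, it reaches $\frac\delta2k\ln d$ with probability at most $(o(1))^{\frac\delta2k\ln d}$. So whp $\sum_{u\in T}|N_u\cap J|<\delta k\ln d$ for all such pairs.

Now let $x$ be an equilibrium with $\Phi_\lambda(x)\le\theta-3\eta$. Round its entries down to multiples of $\eps_n$ to obtain $y$, and let $z=x-y$. By Lemma~\ref{lem:heavy}, $y$ is one of the profiles in (i), and $|z|\le6\eps_nk$. Since also $z\in[0,1]^V$, the vector $z$ is bounded above by a convex combination of characteristic vectors of sets $J$ as in (ii). Hence fewer than $\lceil k\rceil$ agents $u$ have $z(N_u)\ge\delta\ln d$. Every other agent has $\scn{u}{x}\le\scn{u}{y}+1+\delta\ln d$. By \eqref{eq:h},
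\[
\Loss(x)\ \ge\ c_0\,d^{-\mu\delta}\big(Z(y)-\lceil k\rceil\big)\ \ge\ kd^{1-\theta+\eta-o(1)} .
\]
As $\eta$ is arbitrary, the lemma follows.
\end{proof}

The matching upper bound is needed only for sparse sets of nearly maximum size. There are so few of these that none of them behaves atypically.

\begin{lemma}\label{lem:upper}{\bf (Largest sparse sets serve free riders well)}\\
Fix $a\in(0,1]$, $\mu>0$, $\eta>0$ and a sequence $\delta_n\to0$. Whp, every $1$-sparse set $S\subseteq V_a$ with $\big||S|-ak\big|\le\delta_nk$ and every $y\in\{0,\frac12,1\}^V$ supported in $S$ satisfy
\[
\sum_{u\notin S}e^{-\mu\scn{u}{y}}\ \le\ o(k)+kd^{1-\Phi_\mu(y)+\eta}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sparse}, the expected number of such pairs $(S,y)$ is at most $3^{2k}d^{o(k)}=d^{o(k)}$. Condition on the links inside $S$. The sum then has independent terms in $[0,1]$, and by \eqref{eq:laplace} its mean is at most $kd^{1-\Phi_\mu(y)+o(1)}$. For fixed $\delta>0$, \eqref{eq:chernoff} shows that it exceeds $\delta k+kd^{1-\Phi_\mu(y)+\eta}$ with probability at most $d^{-\eta\delta k/2}$. A union bound completes the proof.
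\end{proof}

\section{Equilibria with shared effort}\label{sec:construct}

Equality in Lemma~\ref{lem:share} calls for supporting agents who exert effort $1/r$ and have $r-1$ supporting neighbours. A sparse network has too few cliques for this purpose, so we use lifts of cliques in the sense of \cite{AL}.

Fix $\rho\ge1$ and $t>0$. For each integer $r$ with $w_r(\rho)>0$, take $r$ classes of $\lfloor t\,w_r(\rho)k\rfloor$ vertices each, all classes being disjoint. Assign effort $1/r$ to the vertices of these $r$ classes. A \textit{pattern of scale $t$} is a graph obtained by placing, for each such $r$, a perfect matching between every two of the $r$ classes. Every closed neighbourhood in a pattern has total effort exactly one. A \textit{copy} is an embedding of a pattern in $G$ as an induced subgraph. It defines a profile $y$, equal to zero outside the copy, with
\begin{equation}\label{eq:pattern}
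|y|=(t+o(1))k,\qquad|\supp(y)|=(t\rho+o(1))k,\qquad\Phi_\lambda(y)=t\,g(\rho)+o(1).
\end{equation}

\begin{lemma}\label{lem:copies}{\bf (Existence of copies)}\\
Let $a=t\rho<1$.
\begin{enumerate}[label=(\alph*)]
\item If $\rho\le2$, then whp some subset of $V_a$ induces a pattern of scale $t$ with $o(k)$ of its components deleted.
\item Suppose that $d\ge\sqrt n\ln^2n$, and that $\mu>0$ is such that the profile $y$ of a copy has $\lim\Phi_\mu(y)>1$. Then whp there is a copy whose profile is an equilibrium and satisfies $\sum_{u\notin\supp(y)}e^{-\mu\scn{u}{y}}=o(k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

For $\rho=1$ and $\rho=2$, part (a) amounts to the theorems of Frieze \cite{Frieze} on independent sets and of Cooley, Dragani\'c, Kang and Sudakov \cite{CDKS} on induced matchings, and our proof follows their method. The profile in part (a) need not be an equilibrium, since some free riders may receive too little. It is repaired in the next proof.

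\begin{lemma}\label{lem:achieve}{\bf (Attainable loss)}\\
Let $\lambda>\lambda_c$ and $\rho\in\Rset$. If $\rho\le2$ or $d\ge\sqrt n\ln^2n$, then whp there is an equilibrium with $\Loss(x)\le(f(\rho)+o(1))k$.
\end{lemma}

\begin{proof}
By continuity we may assume that $\rho<g(\rho)$. It is enough to show that for each fixed $t$ with $1/g(\rho)<t<1/\rho$, whp there is an equilibrium with
\begin{equation}\label{eq:target}
\Loss(x)\le\big(t(1+\kappa\rho)+o(1)\big)k .
\end{equation}
By \eqref{eq:pattern}, we can fix $\mu<\lambda$ and $\eta>0$ such that the profile $y$ of a copy has $\lim\Phi_\mu(y)>1+3\eta$.

If $d\ge\sqrt n\ln^2n$, take the equilibrium of Lemma~\ref{lem:copies}(b). Each supporting agent $i$ contributes $y_i+\kappa$ to the loss, and by \eqref{eq:h} the free riders contribute $o(k)$ in total. This gives \eqref{eq:target}.

Suppose now that $\rho\le2$. Let $S$ be the set given by Lemma~\ref{lem:copies}(a). Let $y$ assign effort $1$ to its isolated vertices and $\frac12$ to both ends of each of its links, so that $\Phi_\mu(y)\ge1+3\eta$ for large $n$. Repeat the following step as long as some $u\notin S$ has $\scn{u}{y}=\frac12$. Such an agent has exactly one supporting neighbour $v$. Raise the effort of $v$ to $1$, and lower the effort of the partner of $v$ to $0$.

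A step keeps $\scn{i}{y}=1$ for all $i\in S$, and it lowers $\Phi_\mu(y)$ by at most $2/k$. During the first $\eta k/2$ steps we therefore have $\Phi_\mu(y)\ge1+2\eta$, and Lemma~\ref{lem:upper} gives
\begin{equation}\label{eq:repair}
\sum_{u\notin S}e^{-\mu\scn{u}{y}}=o(k).
\end{equation}
The support only shrinks, and specialists remain specialists. So an agent $u$ who triggers a step has $\scn{u}{y}=1$ from then on, and after $j$ steps the left side of \eqref{eq:repair} is at least $je^{-\mu}$. The process thus stops after $o(k)$ steps, with \eqref{eq:repair} still valid.

Every agent now has $\scn{u}{y}\ge1$ or $\scn{u}{y}=0$, and by \eqref{eq:repair} only $o(k)$ are of the second kind. Choose a maximal independent set among the latter and make its members specialists. They have no neighbours in $\supp(y)$, so the resulting profile $x\ge y$ satisfies \eqref{eq:EE}. By \eqref{eq:h} and \eqref{eq:repair}, $\Loss(x)\le|y|+\kappa|S|+o(k)$, which is \eqref{eq:target}.
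\end{proof}

\section{Refinement of the equilibrium based on welfare}\label{sec:welfare}

We first show that the program \eqref{eq:program} bounds the loss of every equilibrium.

\begin{lemma}\label{lem:program}
Let $\lambda>\lambda_c$ and fix $C>0$. Whp, for every equilibrium with $\Loss(x)\le Ck$, the numbers $t=|x|/k$ and $\rho=|H(x)|/|x|$ satisfy the following.
\begin{enumerate}[label=(\alph*)]
\item $t\,g(\rho)\ge\frac1k\sum_{i\in H}\varphi(\lambda x_i)\ge1-o(1)$. In particular, $t\ge\frac1{2\lambda}-o(1)$.
\item $\rho$ is within $o(1)$ of $\Rset$.
\item $\Loss(x)\ge\kappa\,|\supp(x)\setminus H|+t\,g(\rho)f(\rho)k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:lower} with $\theta=1$ gives $\Phi_\lambda(x)\ge1-o(1)$. Part (a) now follows from \eqref{eq:light}, Lemma~\ref{lem:share} with $S=H$, and $g\le2\lambda$. By Lemma~\ref{lem:heavy}, $t-o(1)\le t\rho\le1+o(1)$. Together with (a), this gives $1-o(1)\le\rho\le g(\rho)+o(1)$, and (b) follows by compactness. Finally, each supporting agent $i$ contributes $x_i+\kappa$ to the loss, and $|x|+\kappa|H|=t(1+\kappa\rho)k$. This proves (c).
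\end{proof}

\subsection*{Proof of Theorem \ref{thm:quant}}

By Lemma~\ref{lem:program} with $C=f(\rho^*)+1$, whp every equilibrium has $\Loss(x)\ge(f(\rho^*)-o(1))k$. This is part (a). Part (b) follows from part (a) and Lemma~\ref{lem:achieve}.

For part (c), let $x$ maximize welfare, so that $\Loss(x)=(f(\rho^*)+o(1))k$. Lemma~\ref{lem:program} and the uniqueness of $\rho^*$ give
\begin{equation}\label{eq:tight}
\rho=\rho^*+o(1),\qquad t=\frac{1+o(1)}{g(\rho^*)},\qquad|\supp(x)\setminus H|=o(k).
\end{equation}
This proves the claim about total effort.

Let $R=\{\lfloor\rho^*\rfloor,\lceil\rho^*\rceil\}$. Since the slope of $g$ drops at every positive integer, there is an affine function $A\ge g$ that equals $g$ exactly on $[\lfloor\rho^*\rfloor,\lceil\rho^*\rceil]$. As $A-g$ is convex, $A(r)-g(r)\ge c_0(1+r)$ for all nonnegative integers $r\notin R$. For $j\in\supp(x)$ put $r_j=|N[j]\cap H|$ and
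\[
D_j:=A(r_j)-\sum_{i\in N[j]\cap H}\varphi(\lambda x_i)\ \ge\ A(r_j)-g(r_j)\ \ge\ 0 .
\]
By the two identities of Lemma~\ref{lem:share}, Lemma~\ref{lem:program}(a) and \eqref{eq:tight},
\begin{equation}\label{eq:defect}
\sum_jx_jD_j=|x|A(\rho)-\sum_{i\in H}\varphi(\lambda x_i)=o(k).
\end{equation}
Hence $\sum_{j:\,r_j\notin R}x_j(1+r_j)=o(k)$. Since $\sum_jx_jr_j=\rho|x|$, for each $r\in R$ the agents with $r_j=r$ have total effort $(w_r(\rho^*)+o(1))|x|$.

By \eqref{eq:defect} and \eqref{eq:light}, we can discard supporting agents of total effort $o(k)$ so that each remaining agent has $j\in H$, $r_j\in R$ and $D_j=o(1)$. Call these agents \textit{regular}. On the compact set $\{v\in[0,1]^r:\sum_iv_i\le1\}$, the function $\sum_i\varphi(\lambda v_i)$ attains its maximum $g(r)$ only at $(\frac1r,\ldots,\frac1r)$. So each regular agent has $x_j=1/r_j+o(1)$. The number of regular agents with $r_j=r$ is therefore $(r\,w_r(\rho^*)+o(1))|x|$. These numbers sum to $\rho^*|x|+o(k)=|\supp(x)|+o(k)$.

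Finally, by \eqref{eq:EE}, each of the $o(k)$ agents in $\supp(x)\setminus H$ has at most $\lceil\rho^*\rceil$ regular neighbours. So all but $o(k)$ regular agents $j$ have all their supporting neighbours in $H$, and hence have exactly $r_j-1$ of them. \qed

\subsection*{Proof of Theorem \ref{thm:phase}}

\noindent(a) Let $x$ maximize welfare. Let $I$ be a maximum independent set, so that $|I|=(1+o(1))k$ and its characteristic vector $\mathbf 1_I$ is an equilibrium. We claim that the set $I'=\{i:x_i>\frac12\}$ has $(1+o(1))k$ elements. It is independent by \eqref{eq:EE}, so only the lower bound needs proof.

\medskip\noindent\textbf{Case I} ($0<\lambda\le\lambda_c$). Apply Lemma~\ref{lem:upper} with $a=1$ to $\mathbf 1_I$, and use \eqref{eq:h}. Letting $\mu\uparrow\lambda$ and $\eta\downarrow0$, and recalling that $\varphi(\lambda)\le1$, we get
\[
\Loss(x)\le\Loss(\mathbf 1_I)\le kd^{1-\varphi(\lambda)+o(1)} .
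\]
Lemma~\ref{lem:lower} gives $\Phi_\lambda(x)\ge\varphi(\lambda)-o(1)$. By \eqref{eq:light},
\[
\varphi(\lambda)|I'|+\varphi(\lambda/2)(|H|-|I'|)\ge(\varphi(\lambda)-o(1))k .
\]
Since $|H|\le(1+o(1))k$, the claim follows.

\medskip\noindent\textbf{Case II} ($\lambda=0$). Put $\tau=pk=(\varphi'(0)+o(1))\ln d$ and fix $\delta\in(0,\frac13)$. Choose $\mu>0$ so small that $(1-\delta)\mu\varphi'(0)<\varphi(\mu)<1$. The number of agents outside $I$ with fewer than $(1-\delta)\tau$ neighbours in $I$ is at most
\[
e^{\mu(1-\delta)\tau}\sum_{u\notin I}e^{-\mu|N_u\cap I|}.
\]
By Lemma~\ref{lem:upper} with $\eta$ small, this is at most $nd^{-\beta}$ for some constant $\beta\in(0,1)$. Also $|I|\le nd^{-\beta}$ for large $n$, and $b(\tau)-b(1)\le\tau$. Hence
\begin{equation}\label{eq:zero}
\W(\mathbf 1_I)\ge nb((1-\delta)\tau)-nd^{-\beta+o(1)} .
\end{equation}

Suppose that $|x|\le(1-3\delta)k$. We have $\Ex\,(|N_i|-(1+\delta)d)^+\le\operatorname{Var}|N_i|/(\delta d)\le1/\delta$. So whp $\sum_i(|N_i|-(1+\delta)d)^+=o(n\tau)$. As $x_i\le1$ and $dk=n\tau$,
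\[
\sum_u\scn{u}{x}=\sum_i(|N_i|+1)x_i\le\big((1+\delta)d+1\big)|x|+o(n\tau)\le(1-2\delta)n\tau .
\]
By Jensen's inequality,
\[
\W(x)\le nb((1-2\delta)\tau)\le nb((1-\delta)\tau)-n\delta\tau\,b'(\tau).
\]
Since $\lambda=0$, we have $b'(\tau)=d^{-o(1)}$, and comparison with \eqref{eq:zero} contradicts the optimality of $x$. Thus $|x|\ge(1-o(1))k$. By \eqref{eq:light}, $|I'|+\frac12(|H|-|I'|)\ge(1-o(1))k$, and the claim follows again.

\medskip
In either case, apply Lemma~\ref{lem:upper} to $\mathbf 1_{I'}$ with $\mu>\lambda_c$ and $\eta<\varphi(\mu)-1$. It shows that only $o(k)$ agents outside $I'$ have at most one neighbour in $I'$. By \eqref{eq:EE}, every supporting agent outside $I'$ is of this kind. So there are $o(k)$ such supporting agents, and together they are adjacent to $o(k)$ members of $I'$. All other members of $I'$ have no supporting neighbour and are specialists.

\medskip\noindent(b) By \eqref{eq:kappa}, $f$ is strictly increasing on $[1,2]$. Its sublevel sets are intervals, so $\rho^*=1$ is the only solution of \eqref{eq:program}. Theorem~\ref{thm:quant}(c) gives the result, because $g(1)=\varphi(\lambda)$ and an agent with no supporting neighbour is a specialist.

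\medskip\noindent(c) By \eqref{eq:kappa}, $f$ is strictly decreasing on $[1,2]$. Let $\rho_1=\min\{2,\bar\rho\}$ and fix $C$ with $f(\rho_1)<C<f(1)$. By Lemma~\ref{lem:achieve}, the minimum loss is at most $(f(\rho_1)+o(1))k$.

Let $x$ be any equilibrium with $\Loss(x)\le Ck$. Lemma~\ref{lem:program} gives $f(\rho)\le C+o(1)$ and $\rho\ge1-o(1)$, whence $\rho\ge1+c_0$. There are at most $|x|$ specialists, so the number of other supporting agents is at least
\[
|H|-|x|=(\rho-1)tk\ge\Big(\frac{c_0}{2\lambda}-o(1)\Big)k .
\]
This applies to every welfare maximizing equilibrium. It also shows that every specialized equilibrium has loss greater than $Ck$, so that $\W^*-\WS\ge(C-f(\rho_1)-o(1))k$. \qed

\section{Exact optimality of specialization in dense networks}\label{sec:exact}

In this section $p$ is fixed, so $k=\Theta(\ln n)$ and $d=n^{1+o(1)}$. We remove the exceptional agents of Theorem~\ref{thm:phase}(a) by an exchange argument. Giving up $m$ specialists makes room for little more than $m+1$ other supporting agents, and these exert at most half effort on average. Below $\lambda_c$, three half efforts turn out to be worth less than two full ones.

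\subsection*{Proof of Theorem \ref{thm:exact}}

Equilibria and their welfare do not depend on the values of $b$ on $[0,1)$. We replace $b$ there by its tangent at $1$, so that $b$ is concave and $1$-Lipschitz. The hypothesis implies that $b'(t)=e^{-\lambda t+o(k)}$ uniformly on $[0,2k]$. It also implies that $b'(t+v)/b'(t)\to e^{-\lambda v}$ as $t\to\infty$, uniformly for $v\in[0,2]$.

Let $x$ maximize welfare. Suppose it has $s$ specialists and $j$ other supporting agents, and put $m=\alpha(G)-s\ge0$. By Theorem~\ref{thm:phase}(a), $s=(1+o(1))k$ and $j,m=o(k)$. Specialists have no supporting neighbours, while every other supporting agent has at least one. Hence $j\ne1$, and $j>0$ implies $m\ge1$. Part (a) asserts that $(m,j)$ is $(0,0)$ or $(1,2)$.

\medskip\noindent\textbf{Step 1: there is little room for non-specialists.}
Let $\ell_0$ be the largest integer with $M_{\ell_0}\ge\ln n$. Then $\ell_0=(1+o(1))k$, and whp $\alpha(G)\ge\ell_0$ by \eqref{eq:BE}. For $\ell\ge\ell_0$ we have $M_{\ell+1}/M_\ell\le nq^\ell\le n^{-1+o(1)}$. Thus $M_{\ell_0+1+i}\le n^{-(1-o(1))i}$ for $i\ge1$.

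Consider sets of size $\ell=\ell_0+1+i\le2k$ in which all links lie inside some subset of size $j=o(k)$. Their expected number is at most
\[
M_\ell\binom\ell jq^{-\binom j2}\le n^{-(1-o(1))i+o(j)} .
\]
The sum of this bound over all such $j$ and all $i\ge\max\{1,j/10\}$ is $o(1)$. Applying this to $\supp(x)$ gives, whp, $s+j\le\alpha(G)+1+j/10$, that is, $j\le\frac{10}9(m+1)$. Since $j$ is an integer, $j\le2$ if $m=1$, and $j\le3m/2$ if $m\ge2$. So if part (a) fails for $x$, then
\begin{equation}\label{eq:mj}
m\ge1\qquad\text{and}\qquad j\le\lfloor3m/2\rfloor .
\end{equation}
We assume \eqref{eq:mj} and derive a contradiction.

\medskip\noindent\textbf{Step 2: comparison for a random free rider.}
For a profile $y$, let $F(y)=\Ex\,b(\sum_iy_i\xi_i)$, where the $\xi_i$ are auxiliary independent Bernoulli$(p)$ variables. The function $F$ is symmetric, concave and increasing. Apply the first identity of Lemma~\ref{lem:share} to the set of non-specialist supporting agents. Each of them has $r_i\ge2$, so their total effort is at most $j/2$. Hence $F(x)\le F(y)$, where $y$ consists of $s$ ones and $\lfloor3m/2\rfloor$ halves.

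We transform $y$ into a profile of $s+m=\alpha(G)$ ones. To do so, replace three halves by two ones $\lfloor m/2\rfloor$ times and, if $m$ is odd, replace the last half by a one. Consider one replacement. Let $Z$ be the sum of the terms $y_i\xi_i$ that it leaves untouched, and let $X_{\rm old}$ and $X_{\rm new}$ be the sums of the terms removed and inserted. Given $Z$, the expected gain is $b'(Z)(\Gamma+o(1))$ as $Z\to\infty$, where
\[
\Gamma=\Ex\int_0^{X_{\rm new}}e^{-\lambda v}\,dv-\Ex\int_0^{X_{\rm old}}e^{-\lambda v}\,dv .
\]

We check that $\Gamma>0$. This is clear when a half is replaced by a one, and also when $\lambda=0$. In the remaining case it is equivalent to $2\varphi(\lambda)>3\varphi(\lambda/2)$. Now $\varphi'(\lambda_c)/\varphi'(0)=1/(1+\sqrt q)>\frac12$, so
\[
\varphi(\lambda)-\varphi(\lambda/2)\ \ge\ \tfrac\lambda2\varphi'(\lambda_c)\ >\ \tfrac\lambda4\varphi'(0)\ \ge\ \tfrac12\varphi(\lambda/2),
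\]
as required. The conditional gain is therefore at least $c_0b'(Z)-C\,\mathbf 1\{Z<C\}$ for suitable constants.

Let $B$ be the contribution of the $s$ original ones. It is Binomial$(s,p)$, and $B\le Z\le B+o(k)$. Therefore
\[
\Prob(Z<C)\le n^{-2+o(1)},\qquad \Ex\,b'(Z)=n^{-\varphi(\lambda)+o(1)},\qquad \Ex\,b'(B)=n^{-\varphi(\lambda)+o(1)} .
\]
So every replacement gains at least $n^{-\varphi(\lambda)-o(1)}$, and there is at least one replacement. For a maximum independent set $I$ we obtain
\begin{equation}\label{eq:gain}
F(\mathbf 1_I)-F(x)\ge n^{-\varphi(\lambda)-o(1)} .
\end{equation}

\medskip\noindent\textbf{Step 3: welfare is close to $nF$.}
For $t\in[0,2k]$ let $\psi(t)=(b(2k)-b(t))/(2k)$, so that $0\le\psi(t)\le b'(t)\le1$. For a set $S$ with $|S|\le2k$ and a profile $y\in[0,1]^V$ supported in $S$, put
\[
Y(S,y)=\sum_{u\notin S}\psi(\scn{u}{y}),\qquad \bar Y(S,y)=(n-|S|)\,\Ex\,\psi\Big(\sum_iy_i\xi_i\Big).
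\]
For fixed $(S,y)$, \eqref{eq:chernoff} shows that $|Y-\bar Y|\le(1+\sqrt{\bar Y})\ln^3n$, except with probability at most $2\exp(-\frac12\ln^3n)$. There are $\exp(O(\ln^2n))$ pairs $(S,y)$ in which the entries of $y$ are multiples of $n^{-2}$, and rounding to this grid changes $Y$ and $\bar Y$ by at most one. So whp $|Y-\bar Y|\le n^{o(1)}(1+\sqrt{\bar Y})$ for all $(S,y)$.

Now $\W(y)=nb(2k)-2kY+O(k^2)$ and $nF(y)=nb(2k)-2k\bar Y+O(k^2)$. For both $y=x$ and $y=\mathbf 1_I$ we have $\bar Y\le n\,\Ex\,b'(B)=n^{1-\varphi(\lambda)+o(1)}$. Using \eqref{eq:gain} and $\varphi(\lambda)<1$,
\[
\W(\mathbf 1_I)-\W(x)\ \ge\ n^{1-\varphi(\lambda)-o(1)}-n^{(1-\varphi(\lambda))/2+o(1)}\ >\ 0 .
\]
This contradiction proves part (a).

\medskip\noindent\textbf{Step 4: the last pair.}
Let $\mathcal N$ be the set of $n$ for which $M_{\ell_0+1}\le(\ln n)^{-3}$. For $n\in\mathcal N$, the expected number of sets of size $\ell_0+1$ that span at most one link is $O(k^2M_{\ell_0+1})=o(1)$. If $(m,j)=(1,2)$, then $\supp(x)$ contains such a set. So whp this case does not occur.

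If $n\notin\mathcal N$, then $\ell=\ell_0+1$ satisfies $(\ln n)^{-3}<M_\ell<\ln n$. Taking $\ell$-th roots gives
\[
n=(1+o(1))\,\frac\ell e\,q^{-(\ell-1)/2}.
\]
The numbers $\frac\ell e\,q^{-(\ell-1)/2}$, $\ell=1,2,\ldots$, grow at least geometrically. So the complement of $\mathcal N$ has density zero, which proves part (b). \qed

\section{Conclusion}\label{sec:conclusion}

We have determined when specialization survives the welfare criterion in a random network of diverging average degree. For a fixed benefit function with a finite decay rate $\lambda$, and away from the boundary $\kappa=\kappa_c(\lambda)$, the best equilibrium is asymptotically specialized if and only if $\lambda\le\lambda_c$ or $\kappa>\kappa_c(\lambda)$. This extends the case made in \cite{PK} for specialized equilibria to benefit functions that are far from linear, and it shows where that case ends. Under the hypotheses of Theorem~\ref{thm:quant}(c), specialization is the first member of a sequence of optimal forms, in which groups of one, two, three or more neighbours share a unit of effort almost equally.

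It remains open whether the bound of Theorem~\ref{thm:quant}(a) is attained when $\rho^*>2$ and the average degree is below $\sqrt n\ln^2n$. The plain second moment method for large induced subgraphs breaks down near this degree (see \cite{CDKS}), and the repair step in Lemma~\ref{lem:achieve} relies on the components of the support being small.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:copies}]
All patterns of a given scale have the same vertex set, of size $m$ say, and the same number of edges. A \textit{candidate} is a pair $(P,\pi)$ consisting of a pattern and an injection of its vertices into $V$. Every candidate has the same probability $P_0$ of being a copy.

Fix a candidate $(P,\pi)$ and an injection $\pi'$ whose image meets that of $\pi$ in $s$ agents. We claim that, for large $n$ and a uniformly random pattern $P'$,
\begin{equation}\label{eq:overlap}
\Ex_{P'}\,\Prob\big((P,\pi)\text{ and }(P',\pi')\text{ are both copies}\big)\le P_0^2\,\big(2d^{s/k}\big)^s .
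\end{equation}
If $\pi(P)$ and $\pi'(P')$ have $\nu$ edges in common, the probability is at most $P_0^2p^{-\nu}q^{-s^2/2}=P_0^2p^{-\nu}d^{s^2/k}$. A uniform perfect matching between two classes of size $\ell$ contains $i$ given edges with probability at most $(\ell-i)!/\ell!\le(e/\ell)^i$. The matchings of $P'$ are independent and its classes have size $\Theta(k)$. So $\pi'(P')$ contains a given set $Q$ of edges with probability at most $(C/k)^{|Q|}$. Summing over all subsets $Q$ of the at most $\lceil\rho\rceil s$ edges of $\pi(P)$ inside the overlap gives
\[
\Ex_{P'}\,p^{-\nu}\le\sum_Q\Big(\frac C{pk}\Big)^{|Q|}\le\Big(1+\frac C{pk}\Big)^{\lceil\rho\rceil s}\le2^s,
\]
since $pk\to\infty$. This proves \eqref{eq:overlap}. Note also that if $\pi'$ is a uniform injection into a set of $N$ agents, then the overlap equals $s$ with probability at most $\binom ms(m/N)^s$.

\medskip\noindent(a) Fix $t'\in(0,t)$ and use patterns of scale $t'$, so that $m=(t'\rho+o(1))k$. Let $X$ count their copies inside $V_a$. By \eqref{eq:overlap},
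\[
\frac{\Ex X^2}{(\Ex X)^2}\le\sum_{s=0}^m\binom ms\Big(\frac{2m\,d^{m/k}}{|V_a|}\Big)^s=\big(1+d^{\,t'\rho-a+o(1)}\big)^m=e^{o(k)} .
\]
Hence $\Prob(X>0)\ge e^{-o(k)}$.

As $\rho\le2$, all these patterns are isomorphic to one graph $P$, which consists of isolated vertices and disjoint edges. Let $Y$ be the largest size of a subset of $V_a$ that induces a graph isomorphic to an induced subgraph of $P$. Take as coordinates, for each agent, its links to agents of smaller index. Then $Y$ satisfies the hypotheses of \eqref{eq:talagrand}, and $\Prob(Y\ge m)\ge e^{-o(k)}$. For fixed $\eps>0$ we get
\[
\Prob\big(Y<(1-\eps)m\big)\le e^{-\eps^2m/4+o(k)}\to0 .
\]
Let $\eps\downarrow0$ and $t'\uparrow t$ slowly. Whp a subset of $V_a$ then induces a pattern of scale $t$ with $o(k)$ vertices deleted. Deleting the partners of these vertices as well gives the result.

\medskip\noindent(b) Now use patterns of scale $t$, so that $m=(a+o(1))k$. Since $\varphi<2$, the hypothesis on $\Phi_\mu$ gives $a>\frac12$. Call an agent outside a candidate \textit{deficient} if it receives less than one unit from the profile of the candidate. Such an agent has fewer than $\lceil\rho\rceil$ neighbours in the candidate. So the probability $\zeta$ that a given outside agent is deficient, which is the same for all candidates, satisfies $\zeta\le d^{-2a+o(1)}$. Call a copy \textit{good} if it has no deficient agent; its profile is then an equilibrium. A candidate is a good copy with probability $P_0(1-\zeta)^{n-m}$. Let $X$ count the good copies.

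Take two candidates with overlap $s$, and let $\zeta'\le\zeta$ be the probability that an agent outside both is deficient for both. Given that both are copies, both are good with probability at most
\[
(1-2\zeta+\zeta')^{n-2m}\le(1-\zeta)^{2(n-m)}\cdot(1-\zeta)^{-2m}e^{2n\zeta'} .
\]
We bound the last two factors using $d^2\ge n$ and $a>\frac12$. First, $m\zeta\le nd^{-1-2a+o(1)}=o(1)$. Next, suppose that $s\le(a-\frac12)k$. An agent deficient for both candidates has a bounded number of neighbours in a set of size at least $(a+\frac12-o(1))k$, so $n\zeta'\le nd^{-2a-1+o(1)}=o(1)$. For larger $s$ we have $n\zeta'\le n\zeta\le kd^{1-2a+o(1)}=o(s)$. In all cases $(1-\zeta)^{-2m}e^{2n\zeta'}\le(1+o(1))2^s$. With \eqref{eq:overlap}, this gives
\[
\frac{\Ex X^2}{(\Ex X)^2}\le(1+o(1))\sum_{s=0}^m\binom ms\Big(\frac{4m\,d^{s/k}}n\Big)^s .
\]

The terms with $s\le k/\ln d$ sum to at most $\exp(4em^2/n)$. This is $1+o(1)$, because $m^2/n\le4n\ln^2d/d^2\le4/\ln^2n$. For $s>k/\ln d$ we have $\binom ms\le(e\ln d)^s$, so the corresponding term is at most $d^{(a-1+o(1))s}$. Since $a<1$, these terms sum to $o(1)$. By Chebyshev's inequality, whp $X\ge\frac12\Ex X$.

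Finally, fix $\eta>0$ with $\lim\Phi_\mu(y)>1+2\eta$. Given that a candidate is a good copy, \eqref{eq:laplace} shows that $\sum_{u\notin\supp(y)}e^{-\mu\scn{u}{y}}$ has mean at most $nd^{-\Phi_\mu(y)+o(1)}/(1-\zeta)\le kd^{-2\eta}$. The expected number of good copies for which this sum exceeds $kd^{-\eta}$ is thus at most $d^{-\eta}\Ex X$. By Markov's inequality, whp there are fewer than $\frac12\Ex X$ of them. So whp some good copy has sum at most $kd^{-\eta}=o(k)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} N.~Alon and J.~H.~Spencer. \textit{The Probabilistic Method}. Wiley, third edition, 2008.

\bibitem{AL} A.~Amit and N.~Linial. Random graph coverings I: General theory and graph connectivity. \textit{Combinatorica}, 22:1--18, 2002.

\bibitem{BE} B.~Bollob\'as and P.~Erd\H{o}s. Cliques in random graphs. \textit{Mathematical Proceedings of the Cambridge Philosophical Society}, 80:419--427, 1976.

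\bibitem{BK} Y.~Bramoull\'e and R.~Kranton. Public goods in networks. \textit{Journal of Economic Theory}, 135:478--494, 2007.

\bibitem{CK} K.~N.~Chadha and A.~A.~Kulkarni. Aggregate play and welfare in strategic interactions on networks. arXiv:1906.07630, 2019.

\bibitem{CDKS} O.~Cooley, N.~Dragani\'c, M.~Kang and B.~Sudakov. Large induced matchings in random graphs. arXiv:2004.03359, 2020.

\bibitem{DPR} L.~Dall'Asta, P.~Pin and A.~Ramezanpour. Optimal equilibria of the best shot game. arXiv:1002.3572, 2010.

\bibitem{Frieze} A.~M.~Frieze. On the independence number of random graphs. \textit{Discrete Mathematics}, 81:171--175, 1990.

\bibitem{JLR} S.~Janson, T.~{\L}uczak and A.~Ruci\'nski. \textit{Random Graphs}. Wiley, 2000.

\bibitem{Matula} D.~W.~Matula. The largest clique size in a random graph. Technical report, Department of Computer Science, Southern Methodist University, 1976.

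\bibitem{PKlcp} P.~Pandit and A.~A.~Kulkarni. A linear complementarity based characterization of the weighted independence number and the independent domination number in graphs. arXiv:1603.05075, 2016.

\bibitem{PK} P.~Pandit and A.~A.~Kulkarni. Refinement of the equilibrium of public goods games over networks: Efficiency and effort of specialized equilibria. arXiv:1607.02037, 2016.

\end{thebibliography}
\end{document}
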